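# Zincenko's method solves every Lipschitz-stable Hammerstein equation after a suitable decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zincenko's method solves $F_1(x)+F_2(x)=0$ using only the derivative of $F_1$. Its convergence theory takes the decomposition as given and requires $F_2$ to be small. We ask when a successful decomposition exists.

For a Hammerstein equation on $[0,1]$ with continuous kernel and globally Lipschitz nonlinearity, some linear $F_1$ gives global linear convergence, uniformly in the datum, if and only if the operator has a Lipschitz inverse. One can take for $F_1$ a divided difference composed with multiplication by $e^{\lambda s}$. No monotonicity, symmetry or smallness is needed. We also give local, semilocal and mesh-independent versions.

The same analysis yields a stationary derivative-free method for any equation in Banach spaces whose divided differences lie in a bounded convex set of uniformly invertible operators. Its cost is exponential in a condition number of that set. This is unavoidable for methods that combine residuals linearly with a fixed preconditioner.

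## 1 Introduction

Consider an equation
$$F(x)=0, \tag{1}$$
where $F:D\subset X\to Y$ is continuous but not differentiable and $X,Y$ are Banach spaces. If $F=F_1+F_2$ with $F_1$ differentiable, one can apply the method of Zincenko [14]:
$$\begin{cases}x_0\text{ given in }D,\\ x_{k+1}=x_k-F_1'(x_k)^{-1}F(x_k),\quad k\ge0.\end{cases}\tag{2}$$

Amat, Argyros, Busquier, Hernández-Verón and Martínez [1] analyze (2) together with Stirling and Newton–Steffensen variants. They test these methods on a Hammerstein equation
$$F(x)(s)=x(s)-f(s)+\int_0^1K(s,t)\Phi(x(t))\,dt=0 \tag{3}$$
with $\Phi(\xi)=\xi^3+|\xi|$. As in the earlier results [13, 2], their hypotheses make $F_2$ small relative to $F_1'$.

However, the decomposition is ours to choose, since any smooth operator can be moved from $F_2$ to $F_1$. This suggests a question: *which equations (3) have a decomposition for which (2) converges?*

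Known convergent iterations for (3) use additional structure. Examples are a symmetric kernel with a spectral gap [5], monotone operators [3], and decreasing operators on a cone [11]. Fixed point iterations for piecewise linear systems are analyzed in [8] under norm bounds. The generalized Newton method [10] requires semismoothness and inverts a new operator at each step.

We show that Lipschitz stability,
$$\|x-y\|\le\kappa\|F(x)-F(y)\|, \tag{4}$$
is enough. For Lipschitz $\Phi$, it is also necessary for global linear convergence that is uniform in $f$. The decomposition is explicit. For instance, if $\Phi(\xi)=|\xi|$ and (4) holds on $C[0,1]$, then for all large $\lambda$ the iteration
$$x_{k+1}(s)=x_k(s)-e^{-\lambda s}F(x_k)(s)$$
converges linearly for every $f$ and every $x_0$.

The idea of relaxing different unknowns at very different speeds goes back to Fisher and Fuller [6], who stabilized matrices with nonzero leading principal minors by diagonal scaling. McFadden [9] treated smooth nonlinear systems in finite dimension. These results use one time scale per unknown, so they give nothing for an integral equation. Our new tool is a Hölder estimate in the iteration index, which controls a continuum of time scales at once.

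The estimate also applies to general equations once the unknown is replicated. The resulting method is related to continuation by nested contractions, which Gaponenko [7] used for monotone operators, but it is a single stationary iteration.

Section 2 contains the local and semilocal analysis. Section 3 answers the question for (3). Section 4 treats general equations and proves a lower bound, and Section 5 concludes.

## 2 Convergence Analysis for exponentially weighted methods

Let $E$ be a Banach space with norm $|\cdot|$, and let $S\subset[0,1]$ be compact. Let $\mu$ be a probability measure on $S$, and let $h\ge0$ satisfy
$$\mu(J)\le\operatorname{length}(J)+h\quad\text{for every interval }J.$$
We give $C(S,E)$ the maximum norm $\|\cdot\|$, and write $U$ and $\bar U$ for open and closed balls.

For $G:D\subset C(S,E)\to C(S,E)$, put $Z=I-G$. We study the method
$$x_{k+1}=x_k-\omega\,G(x_k),\qquad\omega(s)=e^{-\lambda s}, \tag{5}$$
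under the conditions (C):

- $(c_1)$ There is $\gamma\ge0$ such that, for all $x,y\in D$,
$$\|Z(x)-Z(y)\|\le\gamma\int_S\min\{|x-y|,\ |G(x)-G(y)|\}\,d\mu .$$
- $(c_2)$ $\lambda>0$, $\lambda\ge24\gamma$ and $\lambda h\le1$.

Define
$$R=(1+\gamma)\Big(1+\frac{24\gamma}{\lambda}\Big)\le2(1+\gamma),\qquad \nu=\big\lceil144(1+\gamma)^2e^{\lambda}\big\rceil .$$

**Remark 1**

- The constant $\gamma$ may be arbitrarily large.
- Condition $(c_1)$ implies
$$(1+\gamma)^{-1}\|x-y\|\le\|G(x)-G(y)\|\le(1+\gamma)\|x-y\|. \tag{6}$$
In particular, $G$ is continuous and has at most one zero in $D$.
- The minimum in $(c_1)$ is used as follows. During $T$ steps, the unknown hardly moves where $T\omega\ll1$, while the residual is small where $T\omega\gg1$. The remaining points have measure $O(1/\lambda)$.

**Lemma 2** *Suppose that (C) holds and that the iterates $x_0,\dots,x_n$ of (5) lie in $D$. Put $\eta=\|G(x_0)\|$. Then*
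$$\|x_k-x_0\|\le R\eta\qquad(0\le k\le n+1), \tag{7}$$
$$\|G(x_k)\|\le6(1+\gamma)\min\{1,(e^\lambda/k)^{1/2}\}\,\eta\qquad(1\le k\le n). \tag{8}$$

**Proof** We first note that, for $a,b,c>0$,
$$\int_S\min\{(c\omega)^a,(c\omega)^{-b}\}\,d\mu\le\frac1\lambda\Big(\frac1a+\frac1b+1\Big). \tag{9}$$
Indeed, the integrand is at most $1$. It exceeds $u\in(0,1)$ only on an interval of length $\lambda^{-1}(1/a+1/b)\log(1/u)$. Integrating in $u$ and using $h\le1/\lambda$ gives (9).

Write $r_k=G(x_k)$ and $z_k=Z(x_k)$, and put $z_j=z_0$ for $j<0$. Let $Q\ge0$ be the least constant such that
$$\|z_k-z_j\|\le Q\sqrt{\frac{k-j}{k}}\qquad(0\le j<k\le n),$$
and let $N=\eta+Q$.

*Step 1: the residuals.* Set $p_i=\omega(1-\omega)^{i-1}$ for $i\ge1$, so that $\sum p_i=1$ and $\sum ip_i=1/\omega$. Since $x_{k+1}=(1-\omega)x_k+\omega z_k$, we have
$$x_k=(1-\omega)^kx_0+\sum_{i=1}^kp_iz_{k-i}. \tag{10}$$
Using $x_0=z_0+r_0$, we obtain
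$$r_k=(1-\omega)^kr_0+\sum_{i\ge1}p_i(z_{k-i}-z_k).$$
For $1\le k\le n$ we have
$$\|z_{k-i}-z_k\|\le Q\min\{1,\sqrt{i/k}\},\qquad(1-\omega)^k\le\min\{1,(k\omega)^{-1/2}\}.$$
Jensen's inequality gives $\sum p_i\sqrt i\le\omega^{-1/2}$. Hence, pointwise on $S$,
$$|r_k|\le N\min\{1,(k\omega)^{-1/2}\}. \tag{11}$$
Also $|r_0|\le N$.

*Step 2: comparison with the starting point.* By (5) and (11),
$$|x_k-x_0|\le Nk\omega,\qquad|r_k-r_0|\le\eta+N(k\omega)^{-1/2}.$$
So $(c_1)$ and (9), with $a=1$ and $b=1/2$, yield
$$\|z_k-z_0\|\le M:=\gamma\eta+\frac{4\gamma N}{\lambda}\qquad(k\le n). \tag{12}$$

*Step 3: comparison of nearby iterates.* Let $k/2\le j<k\le n$ and $T=k-j$. By (5) and (11),
$$|x_k-x_j|\le NT\omega^{1/2}j^{-1/2},\qquad|r_k-r_j|\le2N\omega^{-1/2}j^{-1/2}.$$
The minimum of these two bounds is
$$N\sqrt{2T/j}\,\min\{(T\omega/2)^{1/2},(T\omega/2)^{-1/2}\}.$$
So $(c_1)$ and (9), with $a=b=1/2$, yield
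$$\|z_k-z_j\|\le\frac{10\gamma N}{\lambda}\sqrt{\frac Tk}\le 3M\sqrt{\frac Tk}.$$

*Step 4: closing the estimate.* If $0\le j<k/2$, then (12) gives
$$\|z_k-z_j\|\le2M\le3M\sqrt{(k-j)/k}.$$
Together with Step 3 and $(c_2)$, this shows that $Q\le3M\le3\gamma\eta+N/2$. Hence $N\le6(1+\gamma)\eta$, and (8) follows from (11).

Finally, by (10), each $x_k(s)$ with $k\le n+1$ is a convex combination of $x_0(s),z_0(s),\dots,z_n(s)$. For $i\le n$,
$$\|z_i-x_0\|\le\eta+M\le R\eta,$$
which proves (7). □

The method is stationary, so Lemma 2 can be applied with any iterate as starting point. If the whole sequence lies in $D$, then (8) and the choice of $\nu$ give
$$\|G(x_{i\nu})\|\le2^{-i}\|G(x_0)\|\qquad(i\ge0). \tag{13}$$

### 2.1 Local Convergence Analysis

The local analysis uses the conditions (A):

- $(a_1)$ The conditions (C) hold and $G(x^*)=0$.
- $(a_2)$ $U(x^*,r)\subset D$ for some $r\in(0,\infty]$.

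**Theorem 3** *Suppose that (A) holds and that $3(1+\gamma)^2\|x_0-x^*\|<r$. Then the sequence (5) is well defined, remains in $U(x^*,r)$, and satisfies*
$$\|x_k-x^*\|\le6(1+\gamma)^3\,2^{-\lfloor k/\nu\rfloor}\|x_0-x^*\|.$$

**Proof** By (6), $\|G(x_0)\|\le(1+\gamma)\|x_0-x^*\|$. If $x_0,\dots,x_n\in U(x^*,r)$, then (7) gives
$$\|x_{n+1}-x^*\|\le\big(1+2(1+\gamma)^2\big)\|x_0-x^*\|<r.$$
So all iterates lie in this ball. With $i=\lfloor k/\nu\rfloor$, (6) and (8) give
$$\|x_k-x^*\|\le6(1+\gamma)^2\|G(x_{i\nu})\|,$$
and (13) completes the proof. □

### 2.2 Semilocal Convergence Analysis

The semilocal analysis uses the conditions (H):

- $(h_1)$ The conditions (C) hold, $x_0\in D$, and $\eta=\|G(x_0)\|$.
- $(h_2)$ $\bar U(x_0,R\eta)\subset D$.

**Theorem 4** *Suppose that (H) holds. Then the sequence (5) is well defined, remains in $\bar U(x_0,R\eta)$, and converges to the only zero $x^*$ of $G$ in $D$. Moreover,*
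$$\|x_k-x^*\|\le3(1+\gamma)\,2^{-\lfloor k/\nu\rfloor}\eta .$$

**Proof** By (7) and induction, all iterates lie in $\bar U(x_0,R\eta)$. Apply (7) from $x_{i\nu}$ and use (13). This gives
$$\|x_k-x_{i\nu}\|\le2(1+\gamma)2^{-i}\eta\qquad(k\ge i\nu).$$
So the sequence is Cauchy. Its limit $x^*$ is a zero of $G$ by (13) and continuity. By (6), this zero is unique and $\|x_{i\nu}-x^*\|\le(1+\gamma)2^{-i}\eta$. Adding the two estimates gives the result. □

## 3 Hammerstein integral equations

Let $K$ be continuous on $[0,1]^2$, let $f\in C[0,1]$, and let $F$ be given by (3). For $d\in L^\infty(0,1)$, write
$$(\mathcal Kv)(s)=\int_0^1K(s,t)v(t)\,dt,\qquad A_dv=v+\mathcal K(dv).$$
The operator $\mathcal K$ maps $L^1$ into $C[0,1]$ with norm at most $\|K\|_\infty$. It maps bounded subsets of $L^\infty$ to equicontinuous sets. Hence it maps weak\* convergent sequences to uniformly convergent ones.

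Let $D=U(\bar x,\rho)\subset C[0,1]$, with $0<\rho\le\infty$. We assume that:

- $\Phi$ is Lipschitz with constant $\ell$ on the interval of values taken by the functions in $D$;
- inequality (4) holds for all $x,y\in D$.

Let $\mathcal M_0$ consist of the functions $\Phi'\circ u$, where $u\in L^\infty$, $\|u-\bar x\|_{L^\infty}<\rho$, and $\Phi$ is differentiable at $u(t)$ for almost every $t$. By Fubini's theorem, $u=\bar x+c$ qualifies for almost every $c\in(-\rho,\rho)$. Let $\mathcal M$ be the weak\* closure of $\mathcal M_0$. Its elements satisfy $|d|\le\ell$.

**Lemma 5**

1. *If $d,d'\in\mathcal M$ and $\Omega$ is measurable, then $1_\Omega d+(1-1_\Omega)d'\in\mathcal M$. The set $\mathcal M$ is convex.*
2. *For all $x,y\in D$ there is $d\in\mathcal M$ with $\Phi(x)-\Phi(y)=d\,(x-y)$. Thus $A_d$ is a divided difference of $F$ at $x,y$.*
3. *For every $d\in\mathcal M$, the operator $A_d$ is invertible on $C[0,1]$ and $\|A_d^{-1}\|\le\kappa$.*

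**Proof** The first property in part 1 is clear for $\mathcal M_0$ and passes to the closure. Convexity follows by choosing sets $\Omega_j$ such that $1_{\Omega_j}$ converges weak\* to a given constant in $[0,1]$.

For part 2, fix $\Phi'\circ u\in\mathcal M_0$. Put $u_\theta=y+\theta(x-y)$ where $x\ne y$, and $u_\theta=u$ elsewhere. By Fubini's theorem, $\Phi'\circ u_\theta\in\mathcal M_0$ for almost every $\theta\in(0,1)$. The function
$$d=\int_0^1\Phi'\circ u_\theta\,d\theta$$
satisfies the required identity. It lies in the weak\* closed convex set $\mathcal M$ by the Hahn–Banach theorem.

For part 3, first let $d=\Phi'\circ u\in\mathcal M_0$ and $v\in C[0,1]$. Choose continuous functions $y_j\to u$ almost everywhere, with $\|y_j-\bar x\|\le\|u-\bar x\|_{L^\infty}$. For small $\tau>0$, independent of $j$, (4) gives
$$\|v\|\le\kappa\Big\|v+\mathcal K\,\frac{\Phi(y_j+\tau v)-\Phi(y_j)}{\tau}\Big\|.$$
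Let $j\to\infty$ and then $\tau\to0$. Dominated convergence yields $\|v\|\le\kappa\|A_dv\|$. This inequality passes to weak\* limits of $d$. Since $A_d-I$ is compact, the Fredholm alternative gives invertibility. □

Fix any $d_0\in\mathcal M$. A derivative-free choice is
$$d_0=\frac{\Phi(\bar x+c)-\Phi(\bar x-c)}{2c},\qquad0<c<\rho.$$
We decompose $F$ as
$$F_1(x)=A_{d_0}(e^{\lambda s}x),\qquad F_2=F-F_1. \tag{14}$$
Then (2) is exactly (5) with $G=A_{d_0}^{-1}F$. Since $F_1$ is linear, the Stirling variant in [1] is the same method.

**Theorem 6** *Under the two assumptions above, $G=A_{d_0}^{-1}F$ satisfies $(c_1)$ with Lebesgue measure and*
$$\gamma=2\kappa\ell\|K\|_\infty .$$
*Hence Theorems 3 and 4 apply to method (2) with the decomposition (14), for every positive $\lambda\ge24\gamma$. In particular, if $\Phi$ is locally Lipschitz and (4) holds near a solution, then (2) converges locally and linearly to that solution.*

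**Proof** Let $x,y\in D$, and take $d$ from Lemma 5(2). Put
$$v=x-y,\qquad r=G(x)-G(y),\qquad w=v-r=Z(x)-Z(y).$$
Since $A_{d_0}r=A_dv$, we have
$$A_{d_0}w=\mathcal K\big((d_0-d)v\big).$$
Let $\Omega=\{|r|<|v|\}$. Define $g=r$ on $\Omega$ and $g=v$ elsewhere. Then
$$v=1_\Omega w+g,\qquad|g|=\min\{|v|,|r|\}.$$
Substituting, we obtain
$$A_{d'}w=\mathcal K\big((d_0-d)g\big),\qquad d'=1_\Omega d+(1-1_\Omega)d_0\in\mathcal M.$$
Lemma 5(3) now gives $\|w\|\le2\kappa\ell\|K\|_\infty\int_0^1|g|$. Condition $(c_2)$ holds with $h=0$. □

We can now answer the question of the introduction.

**Theorem 7** *Let $K$ be continuous and let $\Phi:\mathbb R\to\mathbb R$ be Lipschitz. Let $\alpha$ and $\beta$ be the infimum and supremum of $\Phi'$ over the points where it exists. The following are equivalent.*

1. *Inequality (4) holds on $C[0,1]$ for some $\kappa$.*
2. *The operator $A_d$ is injective on $C[0,1]$ for every measurable $d$ with $\alpha\le d\le\beta$.*
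3. *There are a bounded invertible linear operator $F_1$ and constants $C$ and $q<1$ with the following property. For every $f$, equation (3) has a solution $x^*$ such that, for every $x_0$, the iterates (2) satisfy*
$$\|x_k-x^*\|\le Cq^k\|x_0-x^*\|.$$

*When these hold, one can take $F_1$ as in (14), with any constant $d_0\in[\alpha,\beta]$ and any sufficiently large $\lambda$.*

**Proof** Assume 1 and take $\rho=\infty$. By Lemma 5(1), $\mathcal M$ contains all step functions with values in $[\alpha,\beta]$. Being weak\* closed, it contains all measurable functions with values in that interval. So Lemma 5(3) gives 2. Theorems 6, 4 and 3 give 3 and the last assertion, with constants independent of $f$.

Assume 2, and suppose that $\|v_j\|=1$ and $A_{d_j}v_j\to0$, with $\alpha\le d_j\le\beta$. Along a subsequence, $d_j\to d$ weak\* and $\mathcal K(d_jv_j)$ converges uniformly. Then $v_j\to v$, with $\|v\|=1$ and $A_dv=0$, a contradiction. So the operators $A_d$ are uniformly bounded below. Since $F(x)-F(y)=A_d(x-y)$ for some such $d$, statement 1 follows.

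Assume 3 and let $x,y\in C[0,1]$. The difference $F(x)-F(y)$ does not depend on $f$, so we may choose $f$ with $F(y)=0$. The iteration started at $y$ is constant, so $x^*=y$. The map $T=I-F_1^{-1}F$ has a Lipschitz constant $\Lambda$ independent of $f$. Fix $k$ with $Cq^k\le1/2$. Then
$$\|x-y\|\le2\|x-T^k(x)\|\le2\Big(\sum_{i<k}\Lambda^i\Big)\|F_1^{-1}\|\,\|F(x)-F(y)\|,$$
which is 1. □

**Remark 8** In the setting of Theorem 7, convergence can be obtained without knowing $\kappa$. Use $\lambda=\lfloor\log\log k\rfloor$ at step $k\ge16$, and $\lambda=1$ before that. Eventually $(c_2)$ holds. Up to step $k$, the parameter changes at most $\log\log k$ times, and $\nu=O(\log k)$.

From then on, each complete block of $\nu$ steps with fixed $\lambda$ halves the residual. By (8), each incomplete block multiplies it by at most $6(1+\gamma)$. Hence $\|x_k-x^*\|=O(e^{-ck/\log k})$ for some $c>0$.

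The next example shows that the weight in (14) cannot be replaced by a constant damping factor, whatever $d_0$ is chosen.

**Example 9** Let $\phi_1,\dots,\phi_5$ be continuous functions with disjoint closed supports and $\int\phi_i^2=1$. Take
$$\Phi(\xi)=\max\{\xi,0\},\qquad K(s,t)=c\sum_{i\bmod5}\phi_i(s)\phi_{i+1}(t),\qquad c>0.$$
For $0\le d\le1$, put $b_i=\int d\phi_i^2\in[0,1]$. The span of the $\phi_i$ is invariant under $A_d$ and contains its kernel. On this span,
$$\det A_d=1+c^5b_1\cdots b_5\ge1.$$
So Theorem 7 applies for every $c$.

*Claim.* If $c$ is large, then for every measurable $0\le d_0\le1$ and every real $\tau\ne0$ there is an $f$ for which the iteration $x\mapsto x-\tau A_{d_0}^{-1}F(x)$ is unstable at the solution.

Choose the solution to have a strict sign on each support. Then $F$ is affine near the solution, with linear part $A_d$, and every $b\in\{0,1\}^5$ can occur. If $\tau<0$, the eigenvalue $1$ of $A_{d_0}^{-1}A_d$ gives instability.

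Let $\tau>0$ and put $a_i=\int d_0\phi_i^2$. Stability requires all roots of
$$\det(\sigma A_{d_0}+A_d)=(1+\sigma)^5+c^5\prod_i(a_i\sigma+b_i)$$
to lie in the closed left half-plane. If a real monic quintic $\sigma^5+e_1\sigma^4+e_2\sigma^3+\cdots$ has this property, its roots satisfy $\sum|\sigma_i|^2\le e_1^2+2e_2$. So all its coefficients are bounded in terms of $e_1$ and $e_2$.

Relabel the factors so that $a_1\ge\dots\ge a_5$. First take $b=(0,0,0,1,1)$. The reversed polynomial begins with the coefficients $1,5,10$, so $c^5a_1a_2a_3$ is bounded by an absolute constant.

Now take $b=(1,1,1,1,1)$. The three leading coefficients are then bounded, and the first is at least $1$. Hence the constant term $1+c^5$ is bounded, which is false for large $c$. This proves the claim.

### 3.1 Discretization

Consider a quadrature rule with distinct nodes $t_j$ and positive weights $w_j$. Suppose that $[0,1]$ splits into consecutive closed intervals $J_j\ni t_j$ of lengths $w_j$. This holds for both rules used in [1]: it is clear for the trapezoidal rule, and for the Gauss–Legendre rule it is the separation theorem [12, Theorem 3.41.1].

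Let $\widehat F$ and $\widehat A_d$ be obtained from $F$ and $A_d$ by applying the rule and evaluating at the nodes. Let $\delta$ be the largest oscillation of $K$ on a rectangle $J_i\times J_j$.

**Theorem 10** *Suppose that the equivalent conditions of Theorem 7 hold. Let $\gamma=2\kappa\ell\|K\|_\infty$, let $d_0\in[\alpha,\beta]$ be constant, and fix a positive $\lambda\ge48\gamma$. If*
$$2\kappa\ell\delta\le1,\qquad2\lambda\max_jw_j\le1,$$
*then method (5) with $G=\widehat A_{d_0}^{-1}\widehat F$ converges from every starting vector. The bound of Theorem 4 holds with $2\gamma$ in place of $\gamma$, so its constants do not depend on the rule.*

**Proof** We first extend the inequality $\|v\|\le\kappa\|A_dv\|$ to $v\in L^\infty$. Put $g=A_dv$. Then $g-v=\mathcal K(dv)$ is continuous and $A_d(g-v)=\mathcal K(dg)$, so
$$v=g-A_d^{-1}\mathcal K(dg).$$
Take continuous $g_j\to g$ almost everywhere, with $\|g_j\|\le\|g\|_{L^\infty}$. Then
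$$A_d^{-1}g_j=g_j-A_d^{-1}\mathcal K(dg_j)\to v$$
almost everywhere, which proves the extension.

Now identify vectors with step functions on the intervals $J_j$. If $d$ has entries in $[\alpha,\beta]$, then
$$\|A_dv-\widehat A_dv\|_{L^\infty}\le\ell\delta\|v\|.$$
Hence $\|\widehat A_d^{-1}\|\le2\kappa$.

The computation in Theorem 6 now gives $(c_1)$ with constant $2\gamma$, for the measure with mass $w_j$ at $t_j$. For this measure we may take $h=2\max w_j$. So $(c_2)$ holds and Theorem 4 applies. □

## 4 Approximating the solution of a general regular equation

We return to (1), under the conditions (B):

- $(b_1)$ There is a convex set $\mathcal A\subset\mathfrak L(X,Y)$ of invertible operators such that, for all $x,y\in D$, some $A\in\mathcal A$ satisfies $F(x)-F(y)=A(x-y)$.
- $(b_2)$ There are $A_0\in\mathcal A$ and $\gamma<\infty$ such that $\|A^{-1}(A'-A_0)\|\le\gamma$ for all $A,A'\in\mathcal A$.

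In $\mathbb R^n$, these conditions hold near any point at which $F$ is locally Lipschitz and its Clarke Jacobian contains only nonsingular matrices. One takes for $\mathcal A$ a small closed neighborhood of that Jacobian, and uses upper semicontinuity and the mean value theorem [4, Propositions 2.6.2 and 2.6.5]. Semismoothness is not required.

Fix a positive integer $m\ge24\gamma$. We keep $m$ copies of the unknown, start them all at $x_0$, and iterate
$$\begin{cases}z_k=\dfrac1m\displaystyle\sum_{j=1}^m\big(x_k^j-A_0^{-1}F(x_k^j)\big),\\[2mm] x_{k+1}^j=x_k^j+e^{-j}(z_k-x_k^j),\quad j=1,\dots,m.\end{cases}\tag{15}$$

**Theorem 11** *Suppose that (B) holds. Put $\eta=\|A_0^{-1}F(x_0)\|$, and suppose that*
$$\bar U\big(x_0,(1+\gamma)(1+24\gamma/m)\,\eta\big)\subset D.$$
*Then all iterates of (15) remain in this ball. They converge to the only solution $x^*$ of (1) in $D$, and*
$$\max_j\|x_k^j-x^*\|\le3(1+\gamma)\,2^{-\lfloor k/\nu\rfloor}\eta,\qquad\nu=\lceil144(1+\gamma)^2e^m\rceil .$$

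**Proof** Take $E=X$ and $S=\{1/m,\dots,1\}$, with the uniform measure. Put $h=1/m$ and $\lambda=m$. For $\mathbf x\in D^m$, let every component of $Z(\mathbf x)$ be the average in (15), and let $G=I-Z$.

Then (15) is method (5), and the initial residual has norm $\eta$. The zeros of $G$ are exactly the vectors $(x^*,\dots,x^*)$ with $F(x^*)=0$. By Theorem 4, it suffices to verify $(c_1)$.

For $\mathbf x,\mathbf y\in D^m$, put $v_j=x^j-y^j$. Choose $A_j\in\mathcal A$ with $F(x^j)-F(y^j)=A_jv_j$. The common component $w$ of $Z(\mathbf x)-Z(\mathbf y)$ satisfies
$$A_0w=\frac1m\sum_j(A_0-A_j)v_j .$$
Let $\Omega=\{j:\|v_j-w\|<\|v_j\|\}$. Put $g_j=v_j-w$ for $j\in\Omega$, and $g_j=v_j$ otherwise. Then
$$\Big(A_0+\frac1m\sum_{j\in\Omega}(A_j-A_0)\Big)w=\frac1m\sum_j(A_0-A_j)g_j .$$
The operator on the left belongs to $\mathcal A$ by convexity. Hence $\|w\|\le\frac\gamma m\sum_j\|g_j\|$, which is $(c_1)$. □

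**Remark 12**

- As $m\to\infty$, the required radius tends to $(1+\gamma)\eta$. No smaller multiple of $\eta$ guarantees even the existence of a solution in the ball. To see this, take $F(x)=x/(1+\gamma)-\eta$ on $\mathbb R$, with $x_0=0$, $\mathcal A=[1/(1+\gamma),1]$ and $A_0=1$.
- The classical hypothesis is $\|I-A_0^{-1}A\|\le c<1$ on $\mathcal A$. It implies $(b_2)$ with $1+\gamma=1/(1-c)$. So the limiting radius agrees with that of the contraction theorem in this case, while Theorem 11 needs no such bound.

With $m=\lceil24\gamma\rceil$, method (15) reduces $\|A_0^{-1}F\|$ by a factor $\varepsilon\le1/2$ within $e^{O(\gamma)}\log(1/\varepsilon)$ evaluations of $F$, for $\gamma\ge1$. This bound is independent of the spaces.

We now show that the exponential is necessary for a large class of methods. Call a method *of span type* if every evaluation point, and its output, lies in $x_0$ plus the linear span of the values $A_0^{-1}F(\cdot)$ already computed. The coefficients may depend on $F$ in any way. Method (15) is of span type. The proof below uses the classical potential-theoretic approach to Krylov methods; see [15].

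**Theorem 13** *For every $\gamma\ge25$ there are a Banach space $X$ and an affine operator $F:X\to X$ satisfying (B) with $A_0=I$ and with the following property. The output $x$ of any span type method started at $x_0=0$ and using $k$ evaluations satisfies*
$$\|F(x)\|\ge\exp\big(-8ke^{-\gamma/25}\big)\,\|F(x_0)\|.$$

**Proof** Let $\epsilon=25/\gamma\le1$, and write $\zeta=a+ib$. Define
$$V=\{|a|<1,\ |b|<1\}\cup\{a<0,\ |b|<\epsilon\},\qquad\Sigma=\{|a|\le3,\ |b|\le3\}\setminus V.$$
Let $X=C(\Sigma,\mathbb C)$, viewed as a real space, and let $F(x)(\zeta)=\zeta x(\zeta)-1$. Let $\mathcal A$ consist of the multiplications by $1+t(\zeta-1)$, $0\le t\le1$.

Every $\zeta\in\Sigma$ satisfies $|\zeta-1|\le5$, and either $|b|\ge\epsilon$ or $a\ge1$. So the segment $[1,\zeta]$ has distance at least $\epsilon/5$ from $0$. Thus (B) holds with constant $25/\epsilon=\gamma$.

After $k\ge1$ evaluations, $-F(x)$ is a polynomial $p$ of degree at most $k$ with $p(0)=1$. The function
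$$u=\frac1k\log\frac{|p|}{\max_\Sigma|p|}$$
is subharmonic, and $u\le0$ on $\Sigma$. The set $\Sigma$ contains the disc $|\zeta-2|\le1$. The maximum principle for $p(\zeta)/(\zeta-2)^k$ outside this disc gives $u\le\log6<2$ on the square $|a|,|b|\le3$.

Consider the rectangle $-3\le a\le-1$, $|b|\le\epsilon$. Its horizontal sides lie in $\Sigma$. Since $4\cos1>2$, the harmonic function
$$\frac{4\cosh\big((a+2)/\epsilon\big)\cos(b/\epsilon)}{\cosh(1/\epsilon)}$$
dominates $u$ on the boundary of the rectangle, and hence inside it. So $u\le8e^{-1/\epsilon}$ on the segment $a=-2$, $|b|\le\epsilon$.

The boundary of $V\cap\{a>-2\}$ consists of this segment and points of $\Sigma$. The maximum principle therefore gives $u(0)\le8e^{-1/\epsilon}$. Since $p(0)=1$ and $\|F(x_0)\|=1$, this is the assertion. □

## 5 Conclusions

For Hammerstein equations with continuous kernel and Lipschitz nonlinearity, the size of the non-differentiable part is no obstacle to Zincenko's method. A linear $F_1$ giving uniform global linear convergence exists exactly when the equation is Lipschitz stable. One value of $\lambda$ serves all sufficiently fine trapezoidal and Gauss–Legendre discretizations.

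For general equations satisfying (B), replicating the unknown gives a stationary method. Its worst-case cost $e^{\Theta(\gamma)}\log(1/\varepsilon)$ is optimal among span type methods, up to the constant in the exponent.

The constants are large, and we make no claim of practical efficiency. Theorem 13 concerns the general class (B). We do not know whether a decomposition tailored to the kernel $K$ can solve (3) in a number of steps polynomial in $\gamma$ and $\log(1/\varepsilon)$.
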